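# When the GSEMO Cannot Order Its Items: Exponential and Tight Polynomial Lower Bounds for Sequence Selection from Large Ground Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Liu, Feng and Tang showed that the GSEMO, a simple multi-objective evolutionary algorithm, matches several greedy algorithms when selecting a sequence of at most $k$ out of $n$ items. We prove limits on the scope and the running time of their guarantees, in their model with repeated items allowed.

The recommendation and search-and-tracking objectives that they treat as strongly submodular are in general outside that class. On these objectives, with $n$ polynomial in $k$, the GSEMO can need $2^{\Omega(k)}$ iterations to reach any constant approximation ratio. In polynomial time it can be held to ratio $O(\log k/k)$. On the same instances, the greedy and generalized greedy algorithms are nearly optimal. For $n\ge k^6$, an exponential bound holds under arbitrary parent selection, rearrangement and crossover, provided that new items are sampled uniformly and dominated offspring are discarded unseen.

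For subsequence monotone submodular functions and $n\ge k^{10}$, we show that their $O(k^3n)$ running time bound is tight, even if only a small constant ratio is required. For strongly submodular functions we improve the bound to $O(k^2n)$, which is tight for $n\ge k^5$.

## 1 Introduction

Much of the appeal of evolutionary algorithms (EAs) is that one procedure can be applied to many problems. Submodular optimization gives rigorous support to this view. Friedrich and Neumann [8] proved that the GSEMO, which keeps the non-dominated trade-offs between value and size, attains the greedy ratio $1-1/e$ [9] for monotone submodular set functions.

When the order of the items matters, the problem becomes
$$\max f(s)\quad\text{s.t.}\quad |s|\le k,$$
where $s$ is a sequence over a set $V$ of $n$ items. The *greedy algorithm* repeatedly appends the best item. It has guarantees under several notions of monotonicity and submodularity [1, 12, 13]. Bernardini, Fagnani and Piacentini [2, 3] studied recommendation and search-and-tracking objectives on which appending is not enough. They obtained ratio $1-1/e$ with the *generalized greedy algorithm*, which inserts the best item at the best position.

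Qian et al. [10] proposed the GSEMO as a single replacement for these algorithms. They proved that it reaches the greedy-style guarantees in at most $2ek^2(k+1)n$ expected iterations on four function classes. The fourth class, of weakly monotone and strongly submodular functions, is meant to capture the two applications of [2], and their experiments use both. They leave open whether their guarantees are tight and whether other EAs do better. They also study a graph-based class, which we do not consider.

We first observe that, under the definitions of [10], the fourth class does not contain the two applications (Lemma 1 and Section 2.2). Theorem 4 of [10] remains correct, but it does not tell us how the GSEMO behaves on them. We answer this question, and we also determine the order of the worst-case running time on all four classes when $n$ is large compared with $k$. Our results are as follows.

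1. For large $m\le k/2$ and $n\ge km^3$, both applications have an instance on which the GSEMO, with high probability, stays at ratio at most $(2m+2)/k$ for $3^m$ iterations. Both greedy algorithms achieve ratio $1-1/m$ on it, however they break ties (**Theorem 1**).
2. Changing the operators does not remove this failure. For $n\ge k^6$ and fixed $\alpha\in(0,1)$, every *archive algorithm* needs $2^{\Omega(\alpha^2k)}$ iterations to reach ratio $\alpha$ on some instance (**Theorem 2**). Such an algorithm may rearrange and recombine previously accepted items arbitrarily, but it samples new items uniformly and does not see rejected offspring.
3. For $n\ge k^{10}$ and fixed $\alpha\in(0,1)$, there is a subsequence monotone submodular function on which the GSEMO needs $\Omega(k^3n)$ iterations to reach ratio $\alpha$ (**Theorem 3**). The time bounds of Theorems 1–3 in [10] are therefore tight in this range.
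4. On weakly monotone and strongly submodular functions, $4ek^2n$ expected iterations suffice for ratio $1-1/e$. This order is tight for $n\ge k^5$ (**Theorem 4**).

Lower bounds for the GSEMO are known on bit strings. They include a tight bound for the LOTZ benchmark [14] and an exponential bound for a trap function [4]. Closest to our work, Qian, Liu and Zhou [11] gave an exponential bound for a diversification objective, on which the GSEMO must flip many bits at once.

The obstacle in Theorem 1 is of a different kind. A short path of small moves leads to an improvement without any loss of value, but the order of the items stays random, so the GSEMO almost never follows it. The idea that features invisible to selection stay uniformly distributed goes back to Droste, Jansen and Wegener [6]. The model in Theorem 2 is in the spirit of the elitist black-box models of Doerr and Lengler [5], and its proof uses the standard averaging argument of black-box complexity [7]. We know of no earlier lower bound for the sequence GSEMO of [10].

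Sections 2 and 3 introduce the problems and the algorithms. Sections 4 to 7 prove the four theorems, and Section 8 concludes.

## 2 Maximizing Submodular Functions over Sequences

Let $\mathcal S$ be the set of finite sequences over $V$, with repetitions allowed. We write $\oplus$ for concatenation, $v^j$ for $j$ copies of $v$, and $s\sqsubseteq t$ if $s$ is a subsequence of $t$. All objectives $f:\mathcal S\to\mathbb R$ are nonnegative and satisfy $f(\emptyset)=0$. We put $\mathrm{OPT}=\max_{|s|\le k}f(s)$.

### 2.1 Monotonicity and Submodularity

**Definition 1** (as in [10]). A function $f$ is

- *subsequence monotone* if $f(s)\le f(t)$ whenever $s\sqsubseteq t$;
- *weakly monotone* if any two sequences $s,t$ have a common supersequence $w$ with $|w|\le|s|+|t|$ and $f(w)\ge f(s)$;
- *strongly submodular* if, for all $s\sqsubseteq t$, $w\in\mathcal S$ and $v\in V$,
$$f(s\oplus v\oplus w)-f(s\oplus w)\ \ge\ f(t\oplus v\oplus w)-f(t\oplus w);$$
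- *subsequence submodular* if the last inequality holds for $w=\emptyset$.

Theorem 3 of [10] concerns functions that are subsequence monotone and subsequence submodular. Its Theorems 1 and 2 concern larger classes.

The next lemma shows that the class in Theorem 4 of [10] is contained in all three. It is the sequence version of the familiar fact that a nonnegative concave function on $\mathbb N$ cannot decrease.

**Lemma 1.** Every nonnegative strongly submodular function on $\mathcal S$ is subsequence monotone.

*Proof.* Fix $x,y\in\mathcal S$ and $v\in V$. By strong submodularity, the differences $f(x\oplus v^{j+1}\oplus y)-f(x\oplus v^j\oplus y)$ are nonincreasing in $j$. If the first were negative, $f(x\oplus v^j\oplus y)$ would tend to $-\infty$. Hence no insertion decreases $f$. ∎

### 2.2 First-Cover Functions

**Definition 2.** Let each item $v$ have a *quality* $g(v)>0$ and cover a set of *topics*, and let each topic $t$ have a weight $w_t>0$. In a sequence, the first item $v$ that covers $t$ earns $w_tg(v)$. The total earned is a *first-cover function*.

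In our instances, all weights become integers of size $\mathrm{poly}(k)$ after a common scaling. They can therefore be realized by $\mathrm{poly}(k)$ topics of equal weight. Up to scaling, these are instances of both applications in [10, Section 7.2]:

- For recommendation, take coverage probabilities in $\{0,1\}$ and let $g$ be the satisfaction probability.
- For search-and-tracking, let the topics be the paths, take detection probability $1$, and give pattern $v$ the time stamp $K-g(v)$, where $K$ is the penalty for a miss.

First-cover functions need not be subsequence monotone. Prepending an item of low quality can take a topic away from an item of high quality. By Lemma 1, they need not be strongly submodular either.

They are nevertheless easy to approximate, as shown in [2, 3]. The best order of a set $X$ is by decreasing quality, and its value is
$$\sum_t w_t\max\{g(v):v\in X\text{ covers }t\},$$
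where $\max\emptyset=0$. This is a monotone submodular set function. Hence the generalized greedy algorithm, with ties broken in favor of the sorted order, has ratio $1-1/e$.

## 3 Multi-objective Evolutionary Algorithms

A sequence $s$ *weakly dominates* $t$ if $f(s)\ge f(t)$ and $|s|\le|t|$. It *dominates* $t$ if, in addition, one of the inequalities is strict. The GSEMO of [10] starts from the population $P=\{\emptyset\}$ and repeats three steps.

1. Select a parent uniformly from $P$.
2. Draw $r\sim\mathrm{Poisson}(1)$ and apply $r$ operations to the parent. With probability $1/2$, an operation inserts a uniform item of $V$ at a uniform position. Otherwise it deletes the item at a uniform position, if there is one.
3. Reject the offspring if it has length at least $2k$ or is dominated by a member of $P$. Otherwise *accept* it: remove the members that it weakly dominates, and add it to $P$.

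An algorithm *reaches ratio $\alpha$* when $P$ contains some $s$ with $|s|\le k$ and $f(s)\ge\alpha\,\mathrm{OPT}$. Let
$$\phi(\ell)=\max\{f(s):s\in P,\ |s|\le\ell\}.$$
We use the following facts throughout.

- The value $\phi(\ell)$ never decreases during a run.
- Every member and every accepted offspring $s$ satisfies $f(s)\ge\phi(|s|)$, and $f(s)>\phi(\ell)$ for all $\ell<|s|$.
- Members have distinct values and distinct lengths, so $|P|\le 2k$.
- The number of items of $U\subseteq V$ inserted by one mutation is Poisson with mean $|U|/(2n)$. These numbers are independent for disjoint sets.

**Definition 3.** An *archive algorithm* starts from $P=\{\emptyset\}$. In each iteration it chooses a *template*, which is a sequence whose entries are blanks or items that have appeared in some population so far. The choice may depend in any randomized way on earlier templates, earlier and current populations, and the values of their members. The blanks are filled with independent uniform items, and step 3 above is applied to the result. The algorithm is not shown rejected offspring or their values.

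The GSEMO is an archive algorithm. So are its variants with other parent selection rules, position biases or mutation strengths, and those with swaps, inversions or crossover.

## 4 Theoretical Analysis of the GSEMO on First-Cover Functions

In our instance, most of the optimal value comes from items called prizes. A prize is useless behind an item of low quality and harmful ahead of an item of high quality. Lemma 2 shows that a prize is therefore accepted only in a nearly sorted sequence, and Lemma 3 shows that the order stays uniformly random.

Let $m$ be large, $2m\le k$ and $n\ge km^3$. Put
$$\delta=\frac1{4m},\qquad \rho=1-2\delta,\qquad \beta=\frac{1+\delta}m,\qquad \varepsilon=\frac{\delta}{4k}.$$
There are $k$ *prizes* of quality $1$, and one *bait* of quality $\varepsilon$. The bait serves only to steer the greedy algorithms. We call these $k+1$ items *rare*.

The other items are divided as evenly as possible into *high* types $H_1,\dots,H_m$ of quality $1/\varepsilon$ and *low* types $L_1,\dots,L_m$ of quality $\varepsilon$. Each type has at least $n/(4m)$ items. The topics are as follows.

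| Topic | Weight | Covered by |
|---|---|---|
| $A_j$, $j\le m$ | $\varepsilon$ | type $H_j$ and all prizes |
| $B_j$, $j\le m$ | $(1-\beta)/\varepsilon$ | type $L_j$ |
| $B'_j$, $j\le m$ | $\beta/\varepsilon$ | type $L_j$ and the bait |
| $C_i$, $i\le k$ | $\rho$ | prize $i$ and all low items |

For a sequence $s$, define:

- $u$, the number of occurrences of prizes;
- $\eta$, the number of high types with an occurrence that no prize precedes;
- $\pi$, the number of distinct prizes with an occurrence that no low item precedes;
- $l$, the number of low types in $s$;
- $\lambda=l+(m-l)\beta$ if $s$ contains the bait, and $\lambda=l$ otherwise.

Then
$$f(s)=\eta+\lambda+\rho\pi+\varepsilon(m-\eta)\mathbf 1_{u\ge1}+\varepsilon\rho(k-\pi)\mathbf 1_{l\ge1}.\tag{1}$$
The last two terms together lie in $[0,\delta/2]$. Also $\lambda\le m$, and the bait adds at most $1+\delta$ to $\lambda$. Therefore
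$$f(s)\le |s|+\tfrac32\delta-2\delta u.\tag{2}$$
If a high or low type is repeated in $s$, this bound improves by $1$.

On prize-free sequences, $f$ does not depend on the order and is at most $M:=2m+\varepsilon\rho k$. Call a population *full* if $\phi(j)\ge j$ for all $j\le2m$ and $\phi(2m)\ge M$.

**Lemma 2.** Suppose that a full population accepts an offspring $s$ with $u\ge1$. Then $s$ has at least $m-u-1$ low items, and at least $m-u$ high items precede all of them.

*Proof.* By (2), $f(s)<|s|$, so acceptance forces $|s|>2m$. It follows that $f(s)>\phi(2m)\ge M$.

If $\pi=0$, then (1) gives $f(s)\le \eta+\varepsilon(m-\eta)+m+\varepsilon\rho k\le M$, a contradiction. So the first prize precedes all low items, and at least $\eta$ high items precede that prize.

Finally, (1) gives $2m<f(s)\le\eta+\lambda+u$. From $\lambda\le m$ we get $\eta\ge m-u$. From $\eta\le m$ and $\lambda\le l+1+\delta$ we get $l\ge m-u-1$. ∎

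The *censored process* is the GSEMO modified to reject every offspring that contains a prize. Give every inserted item a fresh label. The *record* of a run lists, for each iteration, the length of the selected parent and the operations performed. It gives the item of each insertion and the label of each deletion, but no positions.

**Lemma 3.** In the censored process, the record determines the labelled items of all members and offspring, and the values of all members. Conditional on the record, the order of any given offspring is uniformly random.

*Proof.* Acceptance depends only on the multiset of items of an offspring, so the first claim follows by induction.

Deleting at a uniform position is the same as deleting a uniform label. Thus the record can be generated first, without reference to any order. The insertion positions can then be drawn independently and uniformly.

Given the record, an offspring arises from $\emptyset$ by a fixed list of operations along its line of descent. A uniformly random order remains uniform when a new label is inserted at a uniform position, and also when a prescribed label is deleted. ∎

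**Theorem 1.** Let $m$ be sufficiently large, $2m\le k$ and $n\ge km^3$. On the first-cover function above:

1. The greedy and generalized greedy algorithms achieve ratio at least $1-1/m$ under any tie-breaking.
2. With probability $1-o(1)$ as $m\to\infty$, all members of the GSEMO's population have value at most $\frac{2m+2}{k}\,\mathrm{OPT}$ throughout the first $3^m$ iterations.

*Proof.* **The greedy algorithms.** Both first take the bait, whose value $1+\delta$ exceeds that of every other item. From then on, a low item gains at most $1-\beta+\delta/2<\rho$.

While a high type is missing, it gains $1$, whereas a prize gains at most $\rho+\delta/2<1$. So the next $m$ steps take the high types. In every later step, the best choices are exactly the new prizes placed behind all high items, each of which gains $\rho$.

The result has value at least $\rho k$, and $\mathrm{OPT}\le k+2\delta$ by (2). The ratio is thus at least $1-4\delta=1-1/m$.

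This also gives $M/\mathrm{OPT}\le M/(\rho k)\le(2m+2)/k$. It remains to show that the GSEMO accepts no prize. It agrees with the censored process until that process generates an undominated offspring containing a prize, so we analyze the censored process.

**The population becomes full before any rare item is inserted.** Let $\tau$ be the first time at which the population is full or a rare item has been inserted. Before $\tau$, a member with $d$ types has value $d$ or $d+\varepsilon\rho k$. Hence $|P|\le5m$.

Let $J\le2m$ be the largest integer such that $\phi(j)\ge j$ for all $j\le J$. Some member consists of $J$ items of distinct types. If $J=2m$, the population is full. Otherwise, inserting a missing type into that member increases $J$, and this has probability at least
$$\frac1{5m}\cdot\frac1{2e}\cdot\frac{2m-J}{4m}.$$
So $\mathbb E[\tau]=O(m^2\log m)$. An iteration inserts a rare item with probability at most $k/n$. The probability that this happens by time $\tau$ is at most $(k/n)\,\mathbb E[\tau]=O(\log m/m)$.

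**A full population rarely admits a prize.** In a full population of the censored process, no member is longer than $2m$, since no member has value above $M$. Each member $s$ therefore has $f(s)\ge|s|$ and repeats no type. In particular, it has at most $m$ high items.

Let $b=\lceil m/\sqrt{\log m}\,\rceil$. A mutation has more than $b$ operations with probability at most $1/b!=2^{-\omega(m)}$. Otherwise the offspring has $u\le b$ and $x\le m+b$ high items.

By Lemma 2, if this offspring contains a prize and is undominated, then it has $y\ge m-b-1$ low items. Moreover, the first $m-b$ of its $x+y$ high and low items are all high. Condition on a record for which the population is full and the offspring satisfies these bounds on $u$, $x$ and $y$. By Lemma 3, the required order has probability
$$\frac{\binom{x}{m-b}}{\binom{x+y}{m-b}}\le\frac{\binom{m+b}{m-b}}{\binom{2m-1}{m-b}}=4^{-m+o(m)}.$$
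Here we used that the left side is nondecreasing in $x$ and nonincreasing in $y$, and that $b=o(m)$. A union bound over $3^m$ iterations finishes the proof. ∎

Taking $m=\lfloor\alpha k/2\rfloor-2$ and $n=k^4$ shows that any fixed ratio $\alpha$ can require $2^{\Omega(k)}$ iterations. Taking $n=k^2$ and $m=\lceil c\log_3n\rceil$, for fixed $c>0$, shows that $n^c$ iterations guarantee only ratio $O(\log k/k)$.

The latter bound is tight up to the logarithm. A first-cover function satisfies $f(s)\le\sum_if(s_i)$, so its best single item has ratio at least $1/k$. The GSEMO generates that item from $\emptyset$ in $O(kn)$ expected iterations.

## 5 Theoretical Analysis of Archive Algorithms on First-Cover Functions

An algorithm with more powerful operators could try to sort its sequences. We now hide which types are high and which are low, so that the values of prize-free sequences reveal nothing about the correct order. Lemma 4 shows that, unless the algorithm guesses part of this order, the prizes in an offspring are worth less than more common items.

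Fix $\alpha\in(0,1)$, let $k$ be large and let $n\ge k^6$. In this section put
$$q=\lceil25/\alpha\rceil,\qquad m=\lfloor k/q\rfloor,\qquad\varepsilon=1/(2mq).$$
There are $k$ prizes of quality $1$. The other items are divided as evenly as possible into $m$ *decoy* types and $2k$ *filler* types. Each type has at least $n/(4k)$ items. A coloring $\chi$ declares each decoy type high or low.

- A filler type has quality $1$ and a private topic of weight $1/q$.
- A high type has quality $1/\varepsilon$ and one topic of weight $\varepsilon$, which all prizes also cover.
- A low type has quality $\varepsilon$. For each prize, it has a topic of weight $1/(4m)$ shared only with that prize. It also has a private topic of weight $1/\varepsilon-k/(4m)>0$.

For every $\chi$, a prize-free sequence has value
$$f_0(s)=\#\{\text{decoy types in }s\}+\tfrac1q\,\#\{\text{filler types in }s\}.$$

Now let $s$ have length less than $2k$ and $u\ge1$ occurrences of prizes. Let $D$ be the set of decoy types whose first occurrence follows the first prize. Let $D_L$ and $D_H$ be the numbers of low and high types in $D$.

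Form $s^+$ by replacing the prizes with items of distinct types absent from $s$. We use decoy types as long as any are available, and then filler types. The replacement follows a fixed rule that depends only on the types in $s$ and the positions of the prizes.

**Lemma 4.** If $u\le m$ and $D_L-4D_H<m/q$, then $f(s)<f_0(s^+)$.

*Proof.* Let $s^-$ be $s$ without its prizes, and let $N\le m$ be the number of absent decoy types.

No decoy or filler earns more in $s$ than in $s^-$, and the high types in $D$ earn nothing in $s$. A prize earns from a low type's topic only if that type is absent or lies in $D$. All prizes together earn at most $m\varepsilon=1/(2q)$ from the topics of high types. Hence
$$
\begin{aligned}
f(s)-f_0(s^-)&\le\frac{u}{4m}(N+D_L)-D_H+\frac1{2q}\\
&\le\frac{\min\{u,N\}}4+\frac u{4m}(D_L-4D_H)+\frac1{2q}
\ <\ \frac{\min\{u,N\}}4+\frac uq.
\end{aligned}
$$
On the other hand, $f_0(s^+)-f_0(s^-)=(1-1/q)\min\{u,N\}+u/q$. ∎

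**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for every fixed $\alpha\in(0,1)$, all large $k$ and all $n\ge k^6$. For every archive algorithm, there is a first-cover function on which, with probability $1-o(1)$ as $k\to\infty$, the algorithm does not reach ratio $\alpha$ within $2^{c\alpha^2k}$ iterations.

*Proof.* Choose $\chi$ uniformly. By Hoeffding's inequality, at least $m/3$ types are low with probability at least $1-e^{-m/18}$. The sequence of all prizes then has value at least $k/12$. A feasible prize-free sequence has value at most $2k/q<\alpha k/12$. It therefore suffices to show that no prize is accepted.

We may ignore templates of length at least $2k$. Again consider the censored process, which rejects every offspring containing a prize. Its whole run, including the rejected offspring, is independent of $\chi$. Prizes occur only where blanks were filled. For its offspring $s$ in iteration $t$, define three events:

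- $X_t$: $s$ contains a prize and violates a hypothesis of Lemma 4.
- $G_t$: $s$ contains a prize and $f_0(s^+)>\phi(|s|)$.
- $I_t$: $s$ is prize-free and $f_0(s)>\phi(|s|)$.

By Lemma 4, the real and censored processes agree until some $X_t$ or $G_t$ occurs.

**Bounding $X_t$.** We have $\Pr[u>m]\le(2k^2/n)^m\le(2/3)^{m/q}$. Since $D$ is independent of $\chi$,
$$\mathbb E\big[(3/2)^{D_L-4D_H}\mid D\big]=\Big(\tfrac12\cdot\tfrac32+\tfrac12\cdot\big(\tfrac23\big)^4\Big)^{|D|}\le1.$$
Markov's inequality now gives $\Pr[X_t]\le2(2/3)^{m/q}$.

**Bounding $G_t$.** Condition on the past and on the template. Describe an offspring by its sequence of types, treating all prizes as one type. The map $s\mapsto s^+$ sends outcomes in $G_t$ to outcomes in $I_t$.

An outcome has at most $\binom{2k}u$ preimages with $u$ prizes. A blank becomes a prize with probability $k/n$, and becomes any given other type with probability at least $1/(4k)$. So each of these preimages is at most $(4k^2/n)^u$ times as likely as its image. Thus
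$$\Pr[G_t]\le\big((1+4k^2/n)^{2k}-1\big)\Pr[I_t]\le\frac{16k^3}{n}\Pr[I_t].$$

Each occurrence of $I_t$ raises $\sum_{\ell<2k}\phi(\ell)$ by at least $1/q$, and this sum never exceeds $2k\cdot3k/q$. Hence at most $6k^2$ of the events $I_t$ occur in any run. It follows that
$$\sum_t\Pr[G_t]\le96k^5/n=o(1).$$

Finally, $m/q\ge k/(2q^2)$ and $q\le26/\alpha$. For a small absolute constant $c$, the probability that any $X_t$ occurs within $2^{c\alpha^2k}$ iterations is therefore $o(1)$. Averaging over $\chi$ gives the required function. ∎

## 6 Theoretical Analysis on Subsequence Monotone Submodular Functions

The upper bound in [10] pays three factors of $k$: one for the number of improvements, one for selecting the parent, and one for choosing the position. The last is the difficult one to force, because under subsequence monotonicity no insertion can reduce the value.

We construct a function on which a misplaced insertion gains exactly nothing. After each improvement, mutations that preserve the value tend to restore a state in which only the last position is useful. Lemma 5 gives the properties of the function, and Lemma 6 describes a single iteration.

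Fix $\alpha\in(0,1)$, let $k$ be large and let $n\ge k^{10}$. Constants in this section may depend on $\alpha$. Put
$$h=\lfloor\alpha k/5\rfloor,\qquad p=1/(h^2\ln h).$$
The set $V$ consists of one item $a$, $\lceil pn\rceil$ *ones*, $\lceil p^2h^{-3}n\rceil$ *zeros*, and otherwise *nulls*. Ones and zeros are called *markers*. The function ignores nulls: $f(s)=f(\bar s)$, where $\bar s$ is $s$ with its nulls removed.

Let $s$ be null-free, with $A$ copies of $a$ and $c$ markers. Let $x$ be its longest prefix with at most $h$ markers. Define:

- $y$, the number of ones in $x$;
- $i$, the minimum of $h$ and the number of copies of $a$ in $x$;
- for $c\ge h$, the indicator $B$, which is $0$ if $x$ consists of $h$ markers followed by at most $y$ copies of $a$, and $1$ otherwise.

Writing $z^+=\max\{z,0\}$ for a real number $z$, set
$$
f(s)=\begin{cases}
A+3c+i/h, & c\le h,\\
A+3(h+1)-B-(y-i)^+/h, & c=h+1,\\
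A+3(h+1)-B, & c\ge h+2.
\end{cases}\tag{3}
$$
Let $\Lambda(\ell)=\ell+2\min\{\ell,h+1\}$. Call a sequence $s$ *tight* if $f(s)=\Lambda(|s|)$.

**Lemma 5.** The function $f$ is subsequence monotone and subsequence submodular, and $f(s)\le\Lambda(|s|)$ for all $s$. The tight sequences are those consisting of at most $h$ markers and nothing else, together with the sequences
$$H\oplus a^{y}\oplus z\oplus a^{d},\qquad d\ge0,\tag{4}$$
where $H$ consists of $h$ markers, exactly $y$ of which are ones, and $z$ is a marker.

*Proof.* It suffices to consider null-free sequences. Inserting $a$ leaves $c$ and $y$ unchanged, and cannot decrease $i$ or $B$.

*Submodularity.* Appending $a$ gains $1+1/h$ if $c\le h$ and $A<h$, and gains $1$ otherwise. This gain is nonincreasing under $\sqsubseteq$. The gain from appending a marker is
$$
\begin{cases}
3, & c<h,\\
3-B-\max\{y,i\}/h\ \in[1,3], & c=h,\\
(y-i)^+/h\ \in[0,1], & c=h+1,\\
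0, & c\ge h+2.
\end{cases}
$$
The ranges show that this gain does not increase when $c$ increases. The formulas show that it does not increase when $a$ is inserted.

*Monotonicity.* Inserting $a$ raises $A$ by $1$, raises $B$ by at most $1$, and does not lower $i$. So it does not decrease $f$. Inserting a marker gains $3$ if $c<h$. If $c=h$, the old value is at most $A+3h+1$, and the new value is at least that.

For $c\ge h+1$, it suffices to check that inserting a marker preserves $B=0$. If the marker is inserted ahead of one of the first $h$ markers, the new $x$ consists of markers only. Otherwise the new $x$ is a prefix of the old one that contains all its markers. In both cases $B$ remains $0$.

*Tight sequences.* If $c\le h$, then $f(s)=|s|+2c+i/h$. This equals $\Lambda(|s|)$ when $A=0$. It is smaller when $A\ge1$, because then $\min\{|s|,h+1\}\ge c+1$.

If $c\ge h+1$, then $\Lambda(|s|)=A+c+2(h+1)\ge f(s)$. Equality holds exactly when $c=h+1$, $B=0$ and $i\ge y$, which is (4). ∎

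In (4), we call $H$ the *header*, $z$ the *trailer* and $d$ the *lag*.

A population is in *stage* $R\ge0$ if it consists of one tight sequence of each length $0,\dots,h+R$ and one further sequence $s$, the *leader*, such that $\bar s$ is tight of length $h+R+1$. The leader has $R$ copies of $a$ and value $F_R=3(h+1)+R$. Its lag is that of $\bar s$. The population is *clean* if the leader has no nulls, and *dirty* otherwise.

An iteration is *exceptional* in the following cases.

- The population is clean and the mutation inserts at least two copies of $a$.
- The population is clean, the mutation inserts both $a$ and a marker, and either it inserts a second marker or the parent is one of the two longest members.
- The population is dirty, and the mutation inserts $a$ into any parent or a marker into the leader.

**Lemma 6.** Consider a non-exceptional iteration in stage $R$.

1. A clean population either stays clean in stage $R$ or *advances* to stage $R+1$. An advance requires that the leader is selected, that none of its items is deleted, and that $a$ is inserted behind its trailer.
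2. A dirty population with $R\ge1$ stays in stage $R$. Its leader changes only in its nulls, and their number does not increase.

*Proof.* By (3), a sequence of value greater than $F_R$ has at least $R+1$ copies of $a$. If it has exactly $R+1$, it also has at least $h+1$ markers and $B=0$.

Suppose that the population is clean. By Lemma 5, an offspring of value at most $F_R$ is either rejected, or is tight and replaces the member of its length.

Consider an offspring of larger value. At most one $a$ was inserted, so the offspring has $R+1$ copies and its parent has $R$. If the parent is not the leader, then $R=0$ and the parent has at most $h$ markers. Reaching $h+1$ markers would then make the iteration exceptional.

So the parent is the leader, and no marker was inserted. Consequently, no item of the parent was deleted. Since $B=0$, the new $a$ lies behind the trailer. If accepted, the offspring becomes the leader of stage $R+1$.

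Now suppose that the population is dirty. An offspring of value at most $F_{R-1}$ can only replace a tight member by a tight sequence of the same length. An offspring of larger value needs $R$ copies of $a$ and $h+1$ markers. It therefore comes from the leader and differs from it only in nulls. It is accepted only if it is no longer than the leader. ∎

**Theorem 3.** For every fixed $\alpha\in(0,1)$, all large $k$ and all $n\ge k^{10}$, there is a subsequence monotone and subsequence submodular function on which the GSEMO, with probability at least $1/2$, needs $\Omega(k^3n)$ iterations to reach ratio $\alpha$.

*Proof.* We use the function (3). Let $R^*=\lfloor h/2\rfloor$. Since $\mathrm{OPT}\ge f(a^k)\ge k$, we have $F_{R^*}<\alpha\,\mathrm{OPT}$.

**Reaching stage 0.** Consider the run before the first insertion of $a$. Once the population contains a tight sequence of some length, it always contains one.

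Inserting a marker into a given member has probability $\Omega(p/h)$. After $O(h^2/p)$ expected iterations, there are tight members of lengths $0,\dots,h$, and $\phi(h+1)\ge3h+2$. The member attaining $\phi(h+1)$ then consists of $h+1$ markers and has value $3(h+1)-y/h$.

While $y\ge1$, we can improve this member by deleting a one from its first $h$ positions and inserting a zero ahead of its last item. This has probability
$$\Omega\Big(\frac1h\cdot\frac yh\cdot\frac{p^2}{h^3}\Big).$$
Summing over $y$, the expected time until the population is clean in stage 0, or $a$ is inserted, is $O(h^9\log^3h)=o(n)$. An iteration inserts $a$ with probability at most $1/(2n)$. So stage 0 comes first with probability $1-o(1)$.

From then on, follow the run for $T=\lfloor\xi h^3n\rfloor$ iterations, where $\xi\in(0,1)$ is a constant chosen below. Stop earlier at an exceptional iteration or on reaching stage $R^*$. Lemma 6 applies until we stop.

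Let $T_1$ count the iterations that begin clean with a leader of positive lag, and let $T_2$ count those that begin dirty. Let $Y$ be the total number of operations in all advancing mutations.

**The lag is usually zero.** Suppose that a clean leader has positive lag. Its header contains at least $h/2$ zeros, since $y\le R\le h/2$. The following four operations lower its lag by one:

1. Delete a zero from the header.
2. Insert a one into the header.
3. Delete the trailer.
4. Insert a one immediately after the $(y+1)$-st copy of $a$.

The offspring is tight and replaces the leader. Including the selection of the parent, this event has probability $\Omega(p^2/h^3)$.

Next we bound the increases of the lag. An iteration that inserts $a$ raises it by at most $h$. Without such an insertion, the lag can rise only if the clean leader is replaced by its own offspring, no $a$ is deleted, and $y$ decreases.

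In that case $y\ge1$, so the old trailer cannot enter the header. The decrease of $y$ is therefore at most the number of inserted zeros. The leader is selected with probability at most $1/h$, so the expected increase of the lag per iteration is
$$O(h/n+p^2/h^4)=O(p^2/h^4).$$

The lag starts at zero and is nonnegative, so its total decrease is at most its total increase. Comparing expectations gives
$$\mathbb E[T_1]=O(T/h).$$

**Advances are rare.** Suppose that a clean leader of lag zero is mutated by $r$ operations. As long as all its items are present, there are more than $h$ insertion positions, and at most $r$ of them lie behind the trailer. An advance thus has probability at most $r\cdot\frac1{2n}\cdot\frac rh$. For positive lag we use the bound $r/(2n)$.

Weighting these bounds by $r$ and by the selection probability gives
$$\mathbb E[Y]\le T\,\frac{\mathbb E[r^3]}{2h^2n}+\mathbb E[T_1]\,\frac{\mathbb E[r^2]}{2hn}\le C\xi h,$$
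where $C$ does not depend on $\xi$. Reaching stage $R^*$ requires $Y\ge R^*$. By Markov's inequality, this has probability at most $1/4$ when $\xi$ is small enough.

**Exceptional iterations are unlikely.** Nulls enter the leader only in advances, so at most $Y$ enter in total. A dirty iteration removes one with probability at least $1/(8ek^2)$. Hence $\mathbb E[T_2]\le8ek^2\,\mathbb E[Y]=O(h^3)$.

The probability of stopping at an exceptional iteration is therefore at most
$$T\cdot O\Big(\frac1{n^2}+\frac{p^2}n+\frac p{hn}\Big)+\mathbb E[T_2]\cdot O\Big(\frac1n+\frac ph\Big)=O\Big(\frac1{\ln h}\Big).$$
Thus, with probability at least $3/4-o(1)$, no member has value above $F_{R^*}$ during the first $T=\Omega(k^3n)$ iterations. ∎

## 7 Theoretical Analysis on Weakly Monotone and Strongly Submodular Functions

Theorem 3 does not extend to strongly submodular functions. The analysis in [10] finds one position at which some insertion is useful. Lemma 7 shows that every position has this property.

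**Lemma 7.** Let $f$ be nonnegative and strongly submodular, and let $s=x\oplus y$ with $|s|\le k$. Then some item $v$ satisfies
$$f(x\oplus v\oplus y)-f(s)\ge(\mathrm{OPT}-f(s))/k.$$

*Proof.* By Lemma 1, there is an optimal sequence $o$ of length exactly $k$, and $f(x\oplus o\oplus y)\ge\mathrm{OPT}$. Insert $o_1,\dots,o_k$ between $x$ and $y$ from left to right. By strong submodularity, the $j$-th insertion gains at most $f(x\oplus o_j\oplus y)-f(s)$. These $k$ quantities therefore sum to at least $\mathrm{OPT}-f(s)$. ∎

**Theorem 4.** On every nonnegative, weakly monotone and strongly submodular function on $\mathcal S$, the GSEMO reaches ratio $1-1/e$ in at most $4ek^2n$ expected iterations. For large $k$ and $n\ge k^5$, some such function requires $\Omega(k^2n)$ expected iterations.

*Proof.* For the upper bound we use the progress measure of [8, 10]. Let $J\le k$ be the largest integer with
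$$\phi(J)\ge\big(1-(1-1/k)^J\big)\mathrm{OPT}.$$
Suppose that $J<k$, that the member attaining $\phi(J)$ is selected, and that the mutation is a single insertion. Whatever position is drawn, Lemma 7 provides an item that increases $J$. So $J$ increases with probability at least $\frac1{2k}\cdot\frac1{2e}\cdot\frac1n$. At most $k$ increases are needed.

For the lower bound, let $f(s)$ be the number of copies of a fixed item $a$, so that $\mathrm{OPT}=k$. Say that the population is in stage $R$ if it consists of $a^0,\dots,a^{R-1}$ and a leader of value $R$. Call it dirty if the leader contains other items.

Follow the run for $k^2n/20$ iterations. Stop earlier on reaching stage $k$, or if two copies of $a$ are inserted at once, or if $a$ is inserted while the population is dirty. Until then, the population is always in some stage. The stage rises only by one, and only when $a$ is inserted into the leader.

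Each advance introduces fewer than $2k$ other items, and their number never increases between advances. A dirty iteration removes one with probability at least $1/(8ek^2)$. Hence there are $O(k^4)$ dirty iterations in expectation. The last two stopping conditions thus have total probability $O(k^4/n)=o(1)$.

Ratio $1-1/e$ requires at least $k/3$ advances from stages $R\ge k/4$. In these stages, an iteration advances with probability at most $2/(kn)$. The expected number of such advances is at most $k/10$. By Markov's inequality, the ratio is reached within $k^2n/20$ iterations with probability at most $0.3+o(1)$. ∎

## 8 Conclusion

The guarantees of [10] cannot be extended to the recommendation and search-and-tracking objectives, either for the GSEMO or for any other archive algorithm. On the four classes with repeated items where the guarantees do hold, the worst-case running time is now known when $n$ is a sufficiently large power of $k$. It is $\Theta(k^2n)$ under strong submodularity and $\Theta(k^3n)$ for the other three classes.

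Problem knowledge removes the exponential barrier. If each offspring is sorted by quality before it is evaluated, a first-cover function becomes a monotone submodular function of the set of items, and Theorem 4 applies.

Our hard instances rely on exact ties between many orders, so they do not conflict with the good results on random instances reported in [10]. It remains open how the GSEMO behaves after a small random perturbation of these instances. It is also open whether the cubic lower bound holds when $n$ is close to $k$.
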